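\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist{leftmargin=*,topsep=4pt,itemsep=2pt}

\newcommand{\E}{\mathbb E}
\newcommand{\Ren}{\mathcal R}
\DeclareMathOperator{\Ent}{Ent}

\title{A Short Proof of the R\'enyi Tracking Bound\\ for Langevin Monte Carlo with Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Xin, Zhan and Zhang proved a recursion for the R\'enyi divergence between Langevin Monte Carlo (LMC) and a target that is updated in stages, under a log-Sobolev inequality (LSI). We give a short, self-contained proof. Two elementary Gaussian identities show that one step of LMC is hypercontractive up to a small error. A single application of H\"older's inequality then gives both the contraction and the cost of switching targets. The argument covers every R\'enyi order $p>1$ at once. It also relaxes the step-size condition from $h\lesssim 1/(p^2C_{\mathrm{LSI}}L^2)$ to $h\lesssim 1/(pL)$, where $L$ is the smoothness constant of the potential.
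\end{abstract}

\tableofcontents

\section{Introduction}

Let $\pi\propto e^{-V}$ be a distribution on $\mathbb R^d$ from which samples are wanted. It is invariant for the Langevin diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. The Euler discretization of this diffusion, called Langevin Monte Carlo (LMC), repeats the update
\begin{equation}\label{eq:lmc}
x\longmapsto x-h\nabla V(x)+\sqrt{2h}\,\xi,\qquad \xi\sim N(0,I_d),
\end{equation}
with independent noise at each step.

In tempering and in Moreau smoothing, the potential is replaced from time to time. Fix times $0=t_0<t_1<\cdots$ and targets $\pi_i\propto e^{-V_i}$. Stage $i$ has length $T_i=t_i-t_{i-1}$ and consists of $N_i$ updates \eqref{eq:lmc} with potential $V_i$ and step size $h_i=T_i/N_i$. Write $\mu_{t_i}$ for the law of the chain at the end of that stage.

The main theorem of \citet[Theorem~3.3]{xzz} bounds how far the chain lags behind its target. Suppose that $\pi_i$ satisfies an LSI with constant $C_i$, that $\nabla V_i$ is $L_i$-Lipschitz, and that
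\begin{equation}\label{eq:xzz-hyp}
C_i,L_i\ge1,\qquad h_i\le\frac1{10000\,C_iL_i^2},\qquad T_i\le 2C_i\log2 .
\end{equation}
Their theorem states that
\begin{equation}\label{eq:xzz}
\Ren_2(\mu_{t_i}\|\pi_{i+1})
\le e^{-T_i/(12C_i)}\,\Ren_2(\mu_{t_{i-1}}\|\pi_i)
+400N_idL_i^2h_i^2
+\Ren_{24C_i/T_i}(\pi_i\|\pi_{i+1}).
\end{equation}

The proof in \citet{xzz} imports five results:
\begin{enumerate}[label=(\roman*)]
\item a differential inequality for interpolated LMC \citep[Proposition~21]{chewi};
\item a bound on the Brownian increment under a reweighted law \citep[Lemma~19]{chewi}, which rests on an entropic change of measure and a further use of the LSI;
\item a bound on the second moment of $\nabla V$ by a Fisher information \citep[Lemma~20]{chewi};
\item a lower bound on the R\'enyi information \citep[Lemma~5]{vw}, which yields the contraction through Gr\"onwall's inequality;
\item the weak triangle inequality for R\'enyi divergences.
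\end{enumerate}
In this paper we prove \eqref{eq:xzz} directly from the definition of the LSI. A short calculation takes the place of (i). Items (ii) and (iii) become unnecessary once the noise of the algorithm is treated as the score of its Gaussian transition density. Item (iv) is not needed either, because the H\"older inequality that switches the target also produces the contraction.

\paragraph{Contributions.}
\begin{itemize}
\item Lemma~\ref{lem:step} is a hypercontractive inequality for one step of LMC. The main new point in its proof is the estimate \eqref{eq:D} of the discretization error, which uses no functional inequality.
\item Theorem~\ref{thm:main} deduces the tracking bound for every order $p>1$. It contains \eqref{eq:xzz} and its extension to orders $p\ge2$ in \citet{xzz}, with smaller constants and without the normalization $C_i,L_i\ge1$. The step-size condition becomes $h_i\le1/(24pL_i)$, which is sharp up to the numerical constant (Remark~\ref{rem:sharp}).
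\end{itemize}
\citet{xzz} also treat smoothly varying targets and estimate the divergence between consecutive targets. Those results do not depend on \eqref{eq:xzz}, and we do not revisit them.

\paragraph{Related work.}
Differentiating an $L^{q(t)}$ norm and applying the LSI is the method of \citet{gross}. \citet{vw} analyzed LMC by interpolating one step and absorbing part of the error into the Fisher information. \citet{chewi} combined these ideas to prove R\'enyi bounds for LMC. Their argument is the closest to ours, and we keep its varying exponent and its weight $\rho^{q-1}$. The difference lies in how the error is estimated under that weight. Their estimate (ii) contains the LSI constant, and this is the source of the restriction $h\lesssim1/(CL^2)$. A later one-step R\'enyi analysis for strongly convex Moreau-regularized potentials \citep{xz} likewise has step-size conditions that depend on the convexity constant.

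The two Gaussian identities that we use are Tweedie's formula \citep[see][]{efron} and the identity of \citet{stein}. Integration by parts in the Euler kernel was used by \citet{mou} to obtain Kullback--Leibler bounds when the drift has a Lipschitz Jacobian.

The plan of raising the R\'enyi order during a stage and spending the gain at the switch is that of \citet{xzz}. \citet{kv} use a related boosting of the order in annealing. Our H\"older step is a three-factor form of the usual proof of the weak triangle inequality \citep[Proposition~11]{mironov}. For diffusions, it is known that R\'enyi decay can be read off from hypercontractivity; see, for example, \citet[Corollary~5.5]{lilu}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and use the same symbol for a measure and its Lebesgue density.

\paragraph{R\'enyi divergence.}
For $q>1$ and probability measures $\mu\ll\pi$, set
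\[
\Phi_q(\mu\|\pi)=\log\Bigl\|\frac{d\mu}{d\pi}\Bigr\|_{L^q(\pi)},
\qquad
\Ren_q(\mu\|\pi)=\frac q{q-1}\,\Phi_q(\mu\|\pi).
\]
Both are $+\infty$ if $\mu\not\ll\pi$. By Jensen's inequality, the R\'enyi divergence $\Ren_q$ is nonnegative and nondecreasing in $q$.

\paragraph{Log-Sobolev inequality.}
For $g\ge0$, let $\Ent_\pi(g)=\int g\log g\,d\pi-(\int g\,d\pi)\log\int g\,d\pi$. The LSI with constant $C$ is the statement that
\[
\Ent_\pi(f^2)\le2C\int|\nabla f|^2\,d\pi
\]
for all smooth $f$. By cutoff and mollification, it then holds for all bounded $C^1$ functions.

\section{Main Results}

We first bound one step of the algorithm for a fixed target. The bound has no contraction factor. It says that the exponent of the norm may be raised at a cost of order $dL^2h^2$.

\begin{lemma}\label{lem:step}
Let $\pi\propto e^{-V}$ satisfy an LSI with constant $C$, let $\nabla V$ be $L$-Lipschitz, and let $P$ be the Markov kernel of \eqref{eq:lmc}. Suppose that
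\[
1<q_0\le q_1\le q_0+(q_0-1)\frac hC,\qquad 8q_1Lh\le1 .
\]
Then every probability measure $\mu$ satisfies
\[
\Phi_{q_1}(\mu P\|\pi)\le\Phi_{q_0}(\mu\|\pi)+2(q_1-1)\,dL^2h^2 .
\]
\end{lemma}

\begin{proof}
By approximation, we may assume that $\mu$ has a continuous, compactly supported density. All integrals below are then finite, and dominated convergence justifies the differentiations and the limit $t\downarrow0$. These routine points are checked in Appendix~\ref{app:reg}.

Take independent $X_0\sim\mu$ and $\xi\sim N(0,I_d)$. For $0\le t\le h$, let $\mu_t$ be the law of
\[
X_t=X_0-t\nabla V(X_0)+\sqrt{2t}\,\xi ,
\]
so that $\mu_h=\mu P$. Let $q=q(t)$ increase linearly from $q_0$ to $q_1$. Then $0\le\dot q\le(q-1)/C$ and $Lt\le1/(8q)$.

Fix $t>0$, and put $\rho=\mu_t/\pi$ and $Z=\int\rho^q\,d\pi=\E[\rho^{q-1}(X_t)]$. For random vectors $U$ and $W$, define
\[
\langle U,W\rangle=\frac1Z\,\E\bigl[\rho^{q-1}(X_t)\,U\cdot W\bigr],
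\qquad \|U\|^2=\langle U,U\rangle .
\]
We work with the rescaled noise, the relative score and the drift error:
\[
G=\frac{\xi}{\sqrt{2t}},\qquad S=\nabla\log\rho(X_t),\qquad D=\nabla V(X_t)-\nabla V(X_0).
\]

\emph{Step 1: two Gaussian identities.}
The conditional density of $X_t$ given $X_0$ has logarithmic gradient $-G$ at $X_t$. Averaging over $X_0$ gives Tweedie's formula,
\[
\bar G:=\E[G\mid X_t]=-\nabla\log\mu_t(X_t)=\nabla V(X_t)-S .
\]
The velocity of the curve $t\mapsto X_t$ is therefore
\begin{equation}\label{eq:velocity}
\dot X_t=G-\nabla V(X_0)=(G-\bar G)-S+D .
\end{equation}
Since the weight is a function of $X_t$, the vector $G-\bar G$ is orthogonal to $S$ and to $\bar G$ in the inner product $\langle\cdot,\cdot\rangle$. In particular, $\|G-\bar G\|\le\|G\|$.

Next, condition on $X_0$ and apply Stein's identity $\E[\xi\cdot F(\xi)]=\E[\operatorname{div}F(\xi)]$ to $F(\xi)=\rho^{q-1}(X_t)\,\xi/(2t)$. This gives
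\begin{equation}\label{eq:G}
\|G\|^2=\frac d{2t}+(q-1)\langle S,G\rangle,
\qquad\text{and so}\qquad
\|G\|\le\sqrt{\frac d{2t}}+(q-1)\|S\| .
\end{equation}

\emph{Step 2: the drift error.}
We have $|D|\le L|X_t-X_0|=Lt\,|G+\dot X_t|$. By \eqref{eq:velocity} and \eqref{eq:G},
\[
\|D\|\le Lt\bigl(2\|G\|+\|S\|+\|D\|\bigr)\le L\sqrt{2dt}+(2q-1)Lt\,\|S\|+Lt\,\|D\| .
\]
Since $Lt\le1/(8q)$, rearranging gives
\begin{equation}\label{eq:D}
\|D\|\le 2L\sqrt{dt}+\tfrac14\|S\| .
\end{equation}

\emph{Step 3: the derivative of the norm.}
For a fixed function $\varphi$, differentiating $\int\varphi\,d\mu_t=\E[\varphi(X_t)]$ shows that $\int\varphi\,\partial_t\mu_t=\E[\nabla\varphi(X_t)\cdot\dot X_t]$. We take $\varphi=\rho^{q-1}$ and find that $\Phi(t)=\frac1q\log Z$ has derivative
\[
\dot\Phi
=\frac{\dot q}{q^2Z}\Ent_\pi(\rho^q)+\frac1Z\int\rho^{q-1}\,\partial_t\mu_t
=\frac{\dot q}{q^2Z}\Ent_\pi(\rho^q)+(q-1)\langle S,\dot X_t\rangle .
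\]
The LSI for $f=\rho^{q/2}$ reads $\Ent_\pi(\rho^q)\le\frac12Cq^2Z\|S\|^2$, so the first term is at most $\frac12(q-1)\|S\|^2$. In the second term, \eqref{eq:velocity} gives $\langle S,\dot X_t\rangle=-\|S\|^2+\langle S,D\rangle$. With \eqref{eq:D}, we obtain
\[
\frac{\dot\Phi}{q-1}
\le-\tfrac12\|S\|^2+\|S\|\,\|D\|
\le-\tfrac14\|S\|^2+2L\sqrt{dt}\,\|S\|
\le4dL^2t .
\]
Using $q\le q_1$ and integrating over $[0,h]$ proves the lemma.
\end{proof}

We now let the target move. Lemma~\ref{lem:step} raises the exponent during a stage. Part of this gain pays for the change of target, and the rest becomes contraction because $d\mu_{t_i}/d\pi_i$ has $L^1(\pi_i)$ norm one.

\begin{theorem}\label{thm:main}
Consider LMC with moving targets, and fix $p>1$. Suppose that $\pi_i$ satisfies an LSI with constant $C_i$, that $\nabla V_i$ is $L_i$-Lipschitz, and that
\[
h_i\le\frac1{24\,pL_i},\qquad 0<T_i\le2C_i .
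\]
Then, with $\delta_i=T_i/(6pC_i)$,
\begin{equation}\label{eq:main}
\Ren_p(\mu_{t_i}\|\pi_{i+1})
\le(1-\delta_i)\,\Ren_p(\mu_{t_{i-1}}\|\pi_i)
+6p\,N_idL_i^2h_i^2
+\Ren_{1/\delta_i}(\pi_i\|\pi_{i+1}).
\end{equation}
In particular, \eqref{eq:xzz} holds under the assumptions \eqref{eq:xzz-hyp}.
\end{theorem}

\begin{proof}
We drop the index $i$ from the constants. Let $u=T/C\le2$ and $q=p+(p-1)u$, so that $q-1\le3(p-1)$ and $8qLh\le1$. Applying Lemma~\ref{lem:step} along the exponents $p+(p-1)kh/C$, $k=0,\dots,N$, gives
\begin{equation}\label{eq:stage}
\Phi_q(\mu_{t_i}\|\pi_i)\le\Phi_p(\mu_{t_{i-1}}\|\pi_i)+6(p-1)NdL^2h^2 .
\end{equation}

Define $\theta>0$ by
\[
(1-\delta)\,\theta=\frac{(p-1)q}{p(q-1)}=1-\frac u{p(1+u)} .
\]
The right side is at most $1-2\delta\le(1-\delta)^2$, so $\theta\le1-\delta$. The positive numbers
\[
a=\frac{\theta p}q,\qquad b=(1-\theta)p,\qquad c=\frac{(p-1)\delta}{1-\delta}
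\]
sum to one, since $a+b=p-\frac{p-1}{1-\delta}$. Put $\rho=d\mu_{t_i}/d\pi_i$ and $r=d\pi_i/d\pi_{i+1}$. By H\"older's inequality,
\[
\int\rho^pr^{p-1}\,d\pi_i
\le\Bigl(\int\rho^q\,d\pi_i\Bigr)^{a}
\Bigl(\int\rho\,d\pi_i\Bigr)^{b}
\Bigl(\int r^{1/\delta-1}\,d\pi_i\Bigr)^{c}.
\]
The middle factor equals one. Taking logarithms and dividing by $p-1$, we get
\[
\Ren_p(\mu_{t_i}\|\pi_{i+1})\le\frac{\theta p}{p-1}\,\Phi_q(\mu_{t_i}\|\pi_i)+\Ren_{1/\delta}(\pi_i\|\pi_{i+1}).
\]
Substituting \eqref{eq:stage} proves \eqref{eq:main}.

Finally, take $p=2$, so that $\delta=T/(12C)$. The assumptions \eqref{eq:xzz-hyp} imply $h\le1/(48L)$ and $T\le2C$. Then \eqref{eq:main} implies \eqref{eq:xzz}, because $1-\delta\le e^{-\delta}$, $12\le400$ and $\Ren_{12C/T}\le\Ren_{24C/T}$.
\end{proof}

\begin{remark}[General R\'enyi orders]
For $p\ge2$ and $m=2p-1$, \citet[Remark~3.4 and Proposition~A.2]{xzz} prove a recursion with factor $e^{-T_i/(4mC_i)}$, error $400(p-1)N_idL_i^2h_i^2$ and switching order $8mC_i/T_i$. They assume \eqref{eq:xzz-hyp} with the bound on $h_i$ multiplied by $(3/m)^2$. This is also a special case of Theorem~\ref{thm:main}, since $9/(10000\,m^2)\le1/(24p)$, $6p\le4m$ and $6p\le400(p-1)$.
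\end{remark}

\begin{remark}[Sharpness of the step-size condition]\label{rem:sharp}
For every $p\ge5$, Theorem~\ref{thm:main} fails if the constant $1/24$ is replaced by $10$. Let $d=1$ and $\mu_{t_{i-1}}=\pi_i=\pi_{i+1}=N(0,1/L)$, so that $C=1/L$. Take $N=\lfloor(p-1)/4\rfloor$ and $h=1/(NL)$. Then $T=C$ and $h\le10/(pL)$. The law $\mu_{t_i}$ is $N(0,v/L)$, where
\[
v-1=\frac{1-(1-1/N)^{2N}}{2N-1}\ge\frac1{4N}\ge\frac1{p-1}.
\]
Hence the left side of \eqref{eq:main} is infinite, while the right side is finite.
\end{remark}

As in \citet[Theorem~3.5]{xzz}, letting the step size tend to zero gives a bound for the diffusion.

\begin{corollary}
Let $\mu_t$ be the law of the solution of $dX_t=-\nabla V_i(X_t)\,dt+\sqrt2\,dB_t$ on $[t_{i-1},t_i]$. Suppose that $\nabla V_i$ is Lipschitz, that $\pi_i$ satisfies an LSI with constant $C_i$, and that $T_i\le2C_i$. Then, for $p>1$ and $\delta_i=T_i/(6pC_i)$,
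\[
\Ren_p(\mu_{t_i}\|\pi_{i+1})\le(1-\delta_i)\,\Ren_p(\mu_{t_{i-1}}\|\pi_i)+\Ren_{1/\delta_i}(\pi_i\|\pi_{i+1}).
\]
\end{corollary}

\begin{proof}
Start LMC from $\mu_{t_{i-1}}$, and let $N_i\to\infty$ in \eqref{eq:main} with $T_i$ fixed. The term containing $N_ih_i^2=T_i^2/N_i$ vanishes. Since the drift is Lipschitz, the final law of the Euler scheme converges weakly to $\mu_{t_i}$. The claim follows because $\Ren_p$ is lower semicontinuous under weak convergence \citep[Theorem~19]{veh}.
\end{proof}

\section{LMC with successive Moreau envelopes}

The principal application in \citet{xzz} is to potentials $f+g$ with $f$ smooth and $g$ convex. The algorithm replaces $g$ by its Moreau envelopes $g_{\lambda_n}$, with $\lambda_n\downarrow0$. Their complexity bound \citep[Theorem~4.4]{xzz} needs two facts about LMC. One is \eqref{eq:xzz}. The other, quoted from \citet[Theorem~4]{chewi}, is that a preliminary run on the first target reduces $\Ren_2$ to $\epsilon/6$. Theorem~\ref{thm:main} supplies this second fact as well.

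\begin{corollary}
Let $\pi\propto e^{-V}$ satisfy an LSI with constant $C$, let $\nabla V$ be $L$-Lipschitz, and let $h\le\min\{2C,1/(48L)\}$. Then, for every initial law $\mu$ and every $n\ge0$,
\[
\Ren_2(\mu P^n\|\pi)\le e^{-nh/(12C)}\,\Ren_2(\mu\|\pi)+144\,CdL^2h .
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:main} with $p=2$, $N_i=1$ and all targets equal to $\pi$. Each step multiplies the bound by $1-h/(12C)$ and adds $12dL^2h^2$. Summing the geometric series gives the claim.
\end{proof}

In the setting of that application, $C,L\ge1$ and $\epsilon<1$. The choices $h=\epsilon/(1728\,CdL^2)$ and $n\ge(12C/h)\log\bigl(e+12\Ren_2(\mu\|\pi)/\epsilon\bigr)$ then give the required accuracy, at the same order of cost as in \citet{xzz}. The remainder of their argument, which chooses the schedule and sums the recursion, applies unchanged.

\section{Conclusion}

The R\'enyi tracking bound for LMC follows from a one-step norm inequality and H\"older's inequality. The LSI enters once, to raise the exponent of the norm. The discretization error is controlled by the Lipschitz bound on $\nabla V$ and the Gaussian form of the update alone, which is why steps of order $1/(pL)$ are allowed.

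\appendix

\section{Technical details for Lemma~\ref{lem:step}}\label{app:reg}

Let $\gamma_s$ be the density of $N(0,sI_d)$. The transition density from $X_0=x$ to $X_t=y$ is $k_t(x,y)=\gamma_{2t}(y-x+t\nabla V(x))$.

\paragraph{Approximation.}
There is nothing to prove unless $d\mu/d\pi\in L^{q_0}(\pi)$. In that case, choose probability measures $\mu^{(n)}$ with continuous, compactly supported densities such that $d\mu^{(n)}/d\pi\to d\mu/d\pi$ in $L^{q_0}(\pi)$. Then $\mu^{(n)}\to\mu$ in total variation. Since $k_h$ is bounded, the densities of $\mu^{(n)}P$ converge pointwise to that of $\mu P$. Fatou's lemma carries the inequality from $\mu^{(n)}$ to $\mu$.

\paragraph{Domination.}
Let $\mu$ be continuous with compact support $K$. Below, $A$ denotes finite constants that do not depend on $t$, $x$ or $y$. Since $\nabla V$ is bounded on $K$ and $|v+w|^2\ge\frac12|v|^2-|w|^2$, we have $k_t(x,y)\le A\gamma_{4t}(y-x)$ for $x\in K$ and $0<t\le h$. Also $\mu\le A\gamma_h$. Hence
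\[
\mu_t(y)\le A\gamma_{4t+h}(y)\le Ae^{-|y|^2/(10h)},\qquad 0\le t\le h .
\]
On the other hand, $V(y)\le A(1+|y|)+\frac L2|y|^2$ and $\frac L2\le\frac1{16h}$. Thus $\rho_t=\mu_t/\pi$ is bounded, uniformly in $t\in[0,h]$.

Now restrict $t$ to a compact subinterval of $(0,h]$. For $x\in K$, we have
\[
|\nabla_y\log k_t|\le A(1+|y|),\qquad |\log k_t|+|\partial_t\log k_t|\le A(1+|y|^2).
\]
The same bounds pass to the mixture $\mu_t$, and then to $\rho_t$. So $\rho_t^{q-1}$ and $\rho_t^{q/2}$ are bounded $C^1$ functions whose gradients grow at most linearly. Every integrand in the proof of Lemma~\ref{lem:step} is therefore dominated by $A(1+|y|^2)e^{-|y|^2/(10h)}$ in a Lebesgue integral, or by $A(1+|\xi|^2)$ in an expectation. This justifies Stein's identity and the differentiations.

\paragraph{Continuity at $t=0$.}
The substitution $x=y-\sqrt t\,z$ gives
\[
\mu_t(y)=\int\mu(y-\sqrt t\,z)\,\gamma_2\bigl(z+\sqrt t\,\nabla V(y-\sqrt t\,z)\bigr)\,dz .
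\]
The integrand is at most $A\gamma_4(z)$, so $\mu_t(y)\to\mu(y)$ as $t\downarrow0$. Since $\rho_t$ is uniformly bounded, it follows that $\Phi(t)\to\Phi_{q_0}(\mu\|\pi)$.

\end{document}
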